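# Rating Systems for Games, Sets and Matches

Claude

*Autonomous unpublished manuscript*

*Abstract* — **Stob objected in 1984 that the Zermelo (Bradley–Terry) rating model cannot be exactly right both for sets and for matches made of sets. We determine how far this objection reaches. Games are independent, and a "format" is a fair finite-state scoring rule that favors the better player. A rating system may be any tame (o-minimal) formula, using several real numbers per player. Let single games obey Zermelo's model, and ask for one formula that is exact in every $N$-player league, however deeply the given formats are nested. The number of reals needed per player is 1 if every format is "lead by $n$," and is of order $\log N$ for every other commuting family of formats. If two formats do not commute, for example best-of-three and best-of-five, it is exactly $\lfloor N/2\rfloor$, the cost of listing all the pairwise odds. Moreover, no nondegenerate tame formula of fixed dimension stays exact in all leagues under any format except lead-by-$n$. Two further results need no tameness. A closed hypothesis that is invariant in both directions under two noncommuting formats is purely ordinal. A smooth, increasing one-number system that is consistent with a format, through a conversion that leaves some rating unchanged, is linear after a change of scale.** *Keywords* — Rating systems, pairwise comparison, minimatch consistency, o-minimality.

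**Contents**

1. Introduction
2. Every format has its own rating curve
3. How to count parameters
4. One format costs a logarithm
5. Two noncommuting formats cost the whole table
6. Consistency without formulas
7. Conclusions
8. References

## 1 Introduction

In tennis, points make games, games make sets, and sets make matches. Some events play best of three and others best of five. A forecaster who uses one rating formula throughout, and only refits the ratings, is assuming that the formula can be right at every level.

The usual formula is Zermelo's [Zerm29], in which a player rated $u$ beats one rated $v$ with probability $\sigma(u-v)$, where $\sigma(x)=1/(1+e^{-x})$. Stob [Stob84] pointed out that it cannot be right for both sets and matches. Smith [Smit94, §3.7] replied that it can, provided a match is won by getting $n$ ahead of the opponent. He also found that best-of-three has a self-consistent curve of its own.

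That discussion concerns *linear* systems, in which the odds depend on the difference of two numbers. One could hope to escape the objection with a nonlinear formula, a second number measuring erratic play, or a vector of styles as in [Bald18]. We will compute how many numbers it takes.

### 1.1 *Definition of "format"*

Two players contest independent games, the first winning each with probability $p=1-q$. Under a scoring rule with finitely many possible scores, his chance of winning the match is a rational function of $p$. We identify the rule with this function.

**Definition:** A *format* is a real rational function $M$, without poles on $[0,1]$, such that

1. $M(1-p)=1-M(p)$;
2. $M'>0$ on $(0,1)$;
3. $M(p)<p$ for $0<p<\frac12$, and the *multiplier* $\kappa=M'(\frac12)$ exceeds 1;
4. $M(0)=M'(0)=0$.

Thus the match is fair, it favors the better player, and one lucky game does not win it. Here are three examples, with $n\ge2$.

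*Lead by $n$* gives
$$L_n(p)=\frac{p^n}{p^n+q^n},\qquad\text{so that}\quad L_n(\sigma(x))=\sigma(nx).\tag{1}$$

*First to $n$*, or best of $2n-1$, gives a polynomial $S_n$ whose derivative is proportional to $(pq)^{n-1}$.

The *tennis game* (first to four, winning by two) gives a function $J$ with $J'=20(pq)^3(3-4pq)/(1-2pq)^2$.

The last two satisfy condition 3 because they are strictly convex on $[0,\frac12]$. A composite of formats is a format. We write $M^k$ for the $k$-fold composite.

### 1.2 *Definition of "rating formula"*

An $N$-player *table* is an array $T=(p_{ij})$ of numbers in $(0,1)$ with $p_{ij}+p_{ji}=1$. Through its entries with $i>j$ we regard it as a point of $(0,1)^m$, where $m=N(N-1)/2$. Functions of one variable act on tables and vectors entry by entry.

A *rating system of dimension $D$* is a set $\Theta\subseteq\mathbf R^D$ together with a function $\mathrm{wp}:\Theta^2\to(0,1)$ obeying $\mathrm{wp}(r,s)+\mathrm{wp}(s,r)=1$. It *fits* $T$ if there are $r_1,\dots,r_N\in\Theta$ with $p_{ij}=\mathrm{wp}(r_i,r_j)$ exactly. We assume neither monotonicity nor transitivity.

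As Smith observed [Smit94, §2.1], any amount of information can be hidden in the digits of one real number, and differentiability does little to stop this. We stop it by requiring wp to be a formula, in the following broad sense.

**Definition:** Fix any o-minimal structure on the real field that contains $\exp$ and all restricted analytic functions. A set or function is *tame* if it is definable, with real constants, in that structure.

Such structures exist [Drie94]. One of them, the Pfaffian closure [Spei99], contains every finite expression built from arithmetic, powers, $\exp$, $\log$, the normal distribution function, case distinctions and implicit equations. So normal models with unequal variances, multidimensional Elo, and fixed neural networks with the usual activations are all tame. The properties we use are listed in §3.

### 1.3 *Results*

A *base game* is a tame one-dimensional rating system $w(u,v)$ on an open interval containing 0, which is $C^1$ near $(0,0)$ and has $\partial_1w(0,0)\neq0$. The *Zermelo game* is $w=\sigma(u-v)$ on $\mathbf R$.

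Let $\mathcal F$ be a nonempty set of formats. A *nest* is a finite, possibly empty, composite of members of $\mathcal F$. Let $D(N)$ be the least dimension of a tame rating system that fits all the $N$-player tables
$$p_{ij}=P\bigl(w(u_i,u_j)\bigr),\qquad P\text{ a nest},\quad u_1,\dots,u_N\text{ arbitrary}.\tag{2}$$
The system may depend on $N$, $\mathcal F$ and $w$, and the ratings may be chosen afresh for each table.

**Theorem 1 (Trichotomy)** *Let $N\ge2$ and $h=\lfloor\log_2N\rfloor$. For the Zermelo game:*

*(i) If every member of $\mathcal F$ is some $L_n$, then $D(N)=1$.*

*(ii) If the members of $\mathcal F$ commute, but some member is not an $L_n$, then $\frac12h-2\le D(N)\le h+2$.*

*(iii) If two members of $\mathcal F$ do not commute, then $D(N)=\lfloor N/2\rfloor$.*

*The lower bound in (ii), and all of (iii), hold for every base game.*

Part (i) is immediate from (EQ 1). In part (iii), $\lfloor N/2\rfloor$ is what it costs to store a completely arbitrary table, although the players differ in only one underlying skill. This is the usual case in sport: no two of $J,S_2,S_3,\dots$ commute (§2.3).

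Call a system *consistent* with $M$ for $N$ players if, whenever it fits an $N$-player table $T$, it also fits $M(T)$. This is Stob's requirement. Call it *nondegenerate* if, for some interior point $r_0$ of $\Theta$, wp is $C^1$ near $(r_0,r_0)$ and has nonzero gradient there.

**Theorem 2 (Stob's objection applies to every formula)** *Consider a nondegenerate tame rating system of dimension $D$. If it is consistent with a format $M$ for some $N\ge2^{2D+5}$, then $M$ is some $L_n$. It cannot be consistent with two noncommuting formats for any $N\ge2D+2$.*

**Proof from theorem 1.** Restricting wp to a suitable line segment through $r_0$ gives a base game. By consistency and induction, the system fits every table (EQ 2). Now apply the lower bounds. □

League-wide parameters that may change with the format do not help. They can be appended to every rating, so the same proof applies with them counted in $D$.

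The next two theorems show what remains true without tameness. A *hypothesis* is any set $X$ of $N$-player tables. It is *ordinal* if $\theta(X)=X$ for every increasing homeomorphism $\theta$ of $(0,1)$ with $\theta(1-p)=1-\theta(p)$. An example is "the players can be ordered so that $p_{ik}\ge p_{jk}$ whenever $i$ precedes $j$."

**Theorem 3** *Let $M$ and $M_*$ be noncommuting formats, and let $X$ be relatively closed in $(0,1)^m$. Then $M(X)=X=M_*(X)$ if and only if $X$ is ordinal.*

Smith also wanted a justification of linearity itself [Smit94, §2.4]. Consistency supplies one.

**Theorem 4** *Let wp be a $C^1$ rating system on an open interval $I$, with $\partial_1\mathrm{wp}>0$. Suppose a format $M$ and a map $\phi:I\to I$ satisfy $\mathrm{wp}(\phi(r),\phi(s))=M(\mathrm{wp}(r,s))$ for all $r,s$, and that $\phi(r_0)=r_0$ for some $r_0$. Then, after an increasing change of the rating scale, wp depends only on the rating difference. If the given wp is also tame, then $M$ is some $L_n$ and the rescaled system is Zermelo's.*

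### 1.4 *Earlier work*

The closest results are those of Stob and Smith described above. Smith's theorem 8 asserts that no linear system is consistent with two different first-to-$n$ formats. This follows from §2.3 below. Many other characterizations of Zermelo's model are collected in [Hami23]. We know of no earlier treatment of minimatch consistency for nonlinear or multidimensional systems.

Several tools are borrowed.

- Section 2 is classical in spirit. The periodic factor of §2.2 is studied in [Derf08] and [Cost12], and the former decides when it is constant for polynomial maps. Commuting rational functions were classified by Ritt [Ritt23]; see also [Pako21]. We prove directly the cases we need.
- The induction in lemma 9 adapts a counting argument for distance labels in trees [Gavo04], with dimension in place of bits.
- The maximal-rank argument in lemma 11 comes from control theory [Jaku90].
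- Obtaining flows from noncommuting maps, as in §6.1, is an idea of Shcherbakov and Nakai [Naka94].
- The change of scale in §6.2 is Fechner's.

### 1.5 *Sketch of what follows*

In §2 we attach a rating curve to each format, and show that its tail oscillates unless the curve is logistic. After recalling some facts about dimension in §3, we show in §4 that a formula can follow this oscillation only if each player carries about $\log N$ numbers. In §5 we show that two noncommuting formats can move all the entries of a table independently. Theorems 3 and 4 are proved in §6.

## 2 Every format has its own rating curve

### 2.1 *The curve*

Let $M$ be a format. Since $\frac12$ is a repelling fixed point, there is a unique meromorphic function $F$ on $\mathbf C$ with
$$F(\kappa x)=M(F(x)),\qquad F(0)=\tfrac12,\qquad F'(0)=\tfrac14\tag{3}$$
(Poincaré and Koenigs; see [Miln06, §8]). We call $F$ the *curve* of $M$. The curve of $L_n$ is $\sigma$.

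By uniqueness, $F$ is real on $\mathbf R$ and $F(-x)=1-F(x)$. From $F(x)=M^k(F(\kappa^{-k}x))$ we see that $0<F<1$ and $F'>0$ on $\mathbf R$. Since $M^k(p)\to0$ for $p<\frac12$, the curve is an analytic diffeomorphism of $\mathbf R$ onto $(0,1)$.

Given a second format $M_*$ with multiplier $\kappa_*$, put
$$g=F^{-1}\circ M_*\circ F.\tag{4}$$
This is an odd, increasing, analytic diffeomorphism of $\mathbf R$ with $g'(0)=\kappa_*$.

**Lemma 5** *The following are equivalent: $M$ and $M_*$ commute; $g(x)=\kappa_*x$; $M$ and $M_*$ have the same curve.*

**Proof.** The formats commute exactly when $g(\kappa x)=\kappa g(x)$. In that case $g(x)=\lim_k\kappa^kg(\kappa^{-k}x)=\kappa_*x$, and the converse is clear. Finally, $g(x)=\kappa_*x$ says that $F$ solves (EQ 3) for $M_*$. □

### 2.2 *The tail oscillates, unless the curve is logistic*

Let $d\ge2$ be the order of the zero of $M$ at 0. Its leading coefficient there is positive. By Böttcher's theorem [Miln06, §9] there is a real analytic function $B$ near 0 with $B(0)=0$, $B'(0)>0$ and $B(M(p))=B(p)^d$.

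Choose $p_0\in(0,\frac12)$ so small that $B$ is analytic, with $B'>0$ and $B<1$, on a neighborhood of $[0,p_0]$. On $(0,p_0]$ put $G=-\log B$. Then $G$ is tame, positive and decreasing, and
$$G(M(p))=d\,G(p),\qquad G(p)=-\log p+O(1).\tag{5}$$

Define $x_0>0$ and $\alpha>0$ by $F(-x_0)=p_0$ and $\kappa^\alpha=d$. Define $\omega$ by
$$G(F(-x))=x^\alpha\,\omega(x),\qquad x\ge x_0.\tag{6}$$
By (EQ 3) and (EQ 5), $\omega(\kappa x)=\omega(x)$. This identity extends $\omega$ to a positive analytic function on $(0,\infty)$.

**Theorem 6** *The function $\omega$ is constant if and only if $M=L_d$.*

**Proof.** For $L_d$ we have $B=p/q$ and $\omega=1$.

Conversely, suppose $\omega\equiv\omega_0$. The function
$$H(y)=F\bigl(-(y/\omega_0)^{1/\alpha}\bigr)$$
is meromorphic on $\Omega=\mathbf C\setminus(-\infty,0]$. It equals $B^{-1}(e^{-y})$ for large real $y$, and hence on a right half-plane. Therefore $H(y)$ and $H(y+2\pi i)$ agree on the connected set $\Omega\cap(\Omega-2\pi i)$. Their two domains cover $\mathbf C$, so $H$ extends to a meromorphic function on $\mathbf C$ with period $2\pi i$.

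As $y\downarrow0$ we have $H(y)-\frac12\sim-\frac14(y/\omega_0)^{1/\alpha}$. So $j=1/\alpha$ is a positive integer, and $H(y)=F(-(y/\omega_0)^j)$ everywhere. With $\zeta=e^{\pi i/j}$ this gives $H(\zeta y)=1-H(y)$, so $2\pi i\zeta$ is also a period.

If $j\ge2$, that period has nonzero real part, and $H$ takes the value $H(0)=\frac12$ arbitrarily far to the right. But $H\to0$ as $\mathrm{Re}\,y\to+\infty$. Hence $j=1$ and $H(-y)=1-H(y)$.

Write $H(y)=\beta(e^{-y})$. Then $\beta$ is meromorphic on $\mathbf C\setminus\{0\}$, equals $B^{-1}$ near 0, and obeys $\beta(1/z)=1-\beta(z)$. So it is meromorphic on the whole sphere, and is a nonconstant rational function. Comparing degrees in $M(\beta(z))=\beta(z^d)$ gives $\deg M=d$.

Thus $M/(1-M)$ has degree $d$, a zero of order $d$ at 0, a pole of order $d$ at 1, and the value 1 at $\frac12$. It must be $(p/q)^d$. □

**Remark.** In particular, the constant $A$ in the best-of-three tail law of [Smit94, EQ 41] has to be replaced by a nonconstant periodic function of $\log x$.

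### 2.3 *Which formats commute?*

**Lemma 7** *Let the format $P$, with multiplier $K$, commute with $M$. Then*
$$G(P(p))=K^\alpha G(p)\qquad(0<p\le p_0).\tag{7}$$
*Moreover, either both formats are of lead-by-$n$ type, or $P^a=M^b$ for some positive integers $a,b$.*

**Proof.** By lemma 5, $P(F(x))=F(Kx)$. If $P$ vanishes to order $d'$ at 0, then $G(P(p))=d'G(p)+O(1)$. Put $p=F(-\kappa^kx)$, divide by $d^kx^\alpha$, and let $k\to\infty$. The result is $K^\alpha\omega(Kx)=d'\omega(x)$. Taking maxima over $x$ gives $K^\alpha=d'$, so $\omega(Kx)=\omega(x)$. Now (EQ 7) follows from (EQ 6).

If $\omega$ is constant, then $M=L_d$, $F=\sigma$ and $\alpha=1$, so $P=L_{d'}$. Otherwise the multiplicative periods of $\omega$ form a cyclic group. Then $K^a=\kappa^b$ for some positive $a,b$, and $P^a=M^b$. □

Suppose $S_k$ and $S_n$ commute, with $k>n\ge2$. Then $S_k^a=S_n^b$. Put $t=b/a$. Comparing orders of vanishing at 0, and degrees, gives $k=n^t$ and $2k-1=(2n-1)^t$. So $t>1$ and $n^t=\frac12[1+(2n-1)^t]$, contradicting the strict convexity of $x^t$.

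Nor does $J$ commute with any $S_n$. It has two distinct poles, so each of its iterates has at least two poles on the sphere and is not a polynomial.

## 3 How to count parameters

We use these standard facts about tame sets [Drie98, chapters 1 and 4].

1. Semialgebraic sets, $\exp$ and $\log$ are tame. So is the restriction to a compact box of a function analytic near that box. Anything defined from tame objects by a first-order formula is tame, including images, inverses and closures.
2. Each nonempty tame set has a nonnegative integer dimension, which is 0 exactly for finite sets. A tame subset of $\mathbf R^e$ has dimension $e$ exactly when it has an interior point. Dimension adds in products, is the maximum in finite unions, is unchanged by closure, and is not increased by tame maps.
3. Let $Z\subseteq\mathbf R^e\times\mathbf R^b$ be tame, with fibers $Z_y$ for $y\in\mathbf R^e$. Then $Y_j=\{y:\dim Z_y=j\}$ is tame. If $Y_j$ is nonempty, the part of $Z$ over it has dimension $\dim Y_j+j$.

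Call $Q\subseteq\mathbf R$ *abundant* if it is infinite. Call $Q\subseteq\mathbf R^e$ abundant if the slice $\{y:(a,y)\in Q\}\subseteq\mathbf R^{e-1}$ is abundant for infinitely many $a$. Abundant sets need not be tame.

**Observation 8** *A tame set $Z\subseteq\mathbf R^e$ that contains an abundant set has dimension $e$.*

**Proof.** For $e=1$ this is fact 2. For $e>1$, the tame set $\{a:\dim Z_a=e-1\}$ is infinite by induction. Apply fact 3. □

We also fix some notation for a base game $w$. Rescale its strengths so that $\partial_1w(0,0)=\frac14$, and put $f=F^{-1}\circ w$, where $F$ is the curve of the format $M$ under discussion. Then $f$ is antisymmetric and $\partial_1f(0,0)=1$. By (EQ 3) and the mean value theorem,
$$M^k(w(u,v))=F\bigl(\kappa^kf(u,v)\bigr),\qquad \frac{f(u,v)}{u-v}\to1\quad\text{as }(u,v)\to(0,0),\ u\ne v.\tag{8}$$

## 4 One format costs a logarithm

This section proves theorem 1(ii). Because $\omega$ oscillates, a match probability reveals, up to finitely many choices, a power of $\kappa$ comparable to the gap between the two players. The ratings must therefore contain that information. We apply this to a league of clusters within clusters.

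### 4.1 *Labelled trees*

Let $\Lambda=\{\kappa^{-j}:j=0,1,2,\dots\}$. Identify the nodes of the complete binary tree of depth $h$ with binary strings, the leaves having length $h$. Leaves $a,b$ *part at* $\nu$ if $a$ begins with $\nu0$ and $b$ begins with $\nu1$.

For $\epsilon>0$, an *$(h,e,\epsilon)$-labelling* gives each internal node $\nu$ a label $\lambda_\nu\in\Lambda^e$, subject to two rules. Each coordinate at the root is at most $\epsilon$. Each coordinate at any other internal node is at most a quarter of the same coordinate at its parent.

A *decoder* on a tame set $A$ is a tame set $R\subseteq A\times A\times\mathbf R^e$ all of whose fibers $R(s,s')\subseteq\mathbf R^e$ are finite. It *handles* a labelling if one can give each leaf $a$ a point $s_a\in A$ so that $\lambda_\nu\in R(s_a,s_b)$ whenever $a,b$ part at $\nu$.

**Lemma 9** *If a decoder on $A$ handles every $(h,e,\epsilon)$-labelling, then $\dim A\ge eh/2$.*

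**Proof.** Use induction on $h$, for all $e$ and $\epsilon$ at once. For $h=0$ the hypothesis says that $A$ is nonempty.

Let $h\ge1$. For $\lambda\in\mathbf R^e$ put
$$A_\lambda=\{(s,s')\in A\times A:\ \lambda\in R(s,s')\}.$$
On $A_\lambda$ define a decoder with values in $\mathbf R^{2e}$ by
$$R'\bigl((s,s'),(t,t')\bigr)=R(s,t)\times R(s',t').$$

Fix $\lambda\in Q=(\Lambda\cap(0,\epsilon])^e$, and let $\epsilon'$ be a quarter of its least coordinate. We claim that $R'$ handles every $(h-1,2e,\epsilon')$-labelling.

Split such a labelling into its first $e$ and last $e$ coordinates. Hang the two resulting trees to the left and right of a new root labelled $\lambda$. This is an $(h,e,\epsilon)$-labelling, so $R$ handles it, using points $s_{0a}$ and $s_{1a}$. The leaves $0a$ and $1a$ part at the root, so $(s_{0a},s_{1a})\in A_\lambda$. Give this pair to the leaf $a$. If $a,b$ part at $\nu$, then $0a,0b$ part at $0\nu$ and $1a,1b$ part at $1\nu$. This proves the claim.

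By induction, $\dim A_\lambda\ge e(h-1)$ for all $\lambda\in Q$. The set of all $\lambda\in\mathbf R^e$ satisfying this inequality is tame, and $Q$ is abundant, so that set has dimension $e$. By fact 3, $\dim R\ge e+e(h-1)=eh$. On the other hand, $R$ has finite fibers over $A\times A$, so $\dim R\le2\dim A$. □

### 4.2 *The lower bound*

Choose $M\in\mathcal F$ that is not an $L_n$. By theorem 6, $\omega$ is not constant. Suppose a tame system $(\Theta,\mathrm{wp})$ of dimension $D$ fits all the tables (EQ 2).

By (EQ 8), choose $\delta>0$ so that $w$ is continuous on $[0,\delta]^2$ and $\frac12\le f(u,v)/(u-v)\le2$ there. On this square $f$ is tame. Put
$$A=\Theta\times[0,\delta]\times(0,\infty).$$

For $s=(r,u,K)$ and $s'=(r',u',K')$, let $R(s,s')$ be empty unless $u<u'$ and $\mathrm{wp}(r,r')\le p_0$. When both hold, let it consist of the numbers $f(u',u)/t$, where $t\in[\frac13,3]$ solves
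$$G\bigl(\mathrm{wp}(r,r')\bigr)=\bigl(Kf(u',u)\bigr)^\alpha\,\omega(t).\tag{9}$$
Here $\omega$ is used only on a compact interval, so $R$ is tame. A nonconstant analytic function takes each value finitely often on that interval, so $R$ is a decoder.

Take any $(h,1,\delta/2)$-labelling. Make each leaf $a=a_1\dots a_h$ a player, with strength
$$u_a=\sum_{i=1}^h a_i\,\lambda_{a_1\dots a_{i-1}}\ \in[0,\delta].$$
Add $N-2^h$ further players arbitrarily.

Suppose $a,b$ part at $\nu$. The labels below $\nu$ on either path sum to at most $\lambda_\nu/3$. Hence $\frac23\lambda_\nu\le u_b-u_a\le\frac43\lambda_\nu$, and
$$t=f(u_b,u_a)/\lambda_\nu\in[\tfrac13,3].$$

Choose $K=\kappa^k$ so large that $Kf(u_b,u_a)\ge x_0$ for all such pairs. The system fits the table for the nest $M^k$, so there are ratings with
$$\mathrm{wp}(r_a,r_b)=F\bigl(-Kf(u_b,u_a)\bigr)\le p_0.$$
Since $K\lambda_\nu$ is an integer power of $\kappa$, we have $\omega(Kf(u_b,u_a))=\omega(t)$. So (EQ 6) gives (EQ 9) for the points $s_a=(r_a,u_a,K)$ and $s_b=(r_b,u_b,K)$. That is, $\lambda_\nu\in R(s_a,s_b)$.

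Thus $R$ handles every $(h,1,\delta/2)$-labelling. Lemma 9 yields $D+2\ge\dim A\ge h/2$. □

### 4.3 *A rating system of the same order*

Now let the base game be Zermelo's, let the members of $\mathcal F$ commute, and fix $M\in\mathcal F$. Every nest satisfies $P(F(x))=F(Kx)$ and (EQ 7), with $K=P'(\frac12)\ge1$.

We first hand out "yardsticks." Sort the players by strength and cut the league at the largest gap $\Gamma$ between neighbors. Give every player in the smaller part (either part, if they are equal) the largest integer power of $\kappa$ not exceeding $\Gamma$. Repeat inside both parts, until all strengths within each part are equal.

A player's part is at least halved whenever he receives a yardstick, so he receives at most $h$. Two players whose strengths differ by $\Delta>0$ are separated by some cut, and at that cut $\Gamma\le\Delta\le(N-1)\Gamma$. So one of them holds a yardstick $\lambda$ with $1\le\Delta/\lambda\le\kappa N$.

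A player's rating consists of his strength $u$, the number $K$, and his yardsticks, padded with 1's to length $h$. Given two ratings with $\Delta=u'-u>0$, take the least listed $\lambda$ with $1\le\Delta/\lambda\le\kappa N$. Put $p=\sigma(-\Delta)$, and when $p>p_0$ put $\xi=-F^{-1}(p)$. The weaker player's chance is
$$P(p)=\begin{cases}G^{-1}\bigl(K^\alpha G(p)\bigr)&\text{if }p\le p_0,\\ F(-K\xi)&\text{if }p>p_0,\ K\xi\le x_0,\\ G^{-1}\bigl((K\xi)^\alpha\,\omega(\xi/\lambda)\bigr)&\text{if }p>p_0,\ K\xi>x_0.\end{cases}\tag{10}$$
The last line uses the fact that both $K$ and $\lambda$ are periods of $\omega$, as shown for $K$ in the proof of lemma 7.

When $p>p_0$, the ratio $\xi/\Delta$ lies between two positive constants. So $F$, $F^{-1}$ and $\omega$ are evaluated only on fixed compact intervals, and the right side of (EQ 10) is a tame function of the two ratings. Use it to define wp for $u<u'$, reading $K$ from the first rating. Extend by symmetry, and put $\mathrm{wp}=\frac12$ wherever no value has been defined. This system has dimension $h+2$ and fits every table (EQ 2). □

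## 5 Two noncommuting formats cost the whole table

This section proves theorem 1(iii). Let $M,M_*\in\mathcal F$ fail to commute. With $g$ as in (EQ 4), put
$$\gamma=g/\kappa_*,\qquad \gamma_\epsilon(x)=\gamma(\epsilon x)/\epsilon,\qquad\gamma_0(x)=x.$$
By lemma 5, $\gamma$ is not the identity. The function $\gamma_\epsilon(x)$ is analytic in $(\epsilon,x)\in\mathbf R^2$, and each $\gamma_\epsilon$ is increasing and fixes 0.

### 5.1 *Moving the entries independently*

On $\mathbf R^k$, let $E_j$ denote the vector field $\sum_iy_i^{j+1}\,\partial/\partial y_i$.

**Lemma 10** *If $1\le j<l$, then $E_j$, $E_l$ and their repeated Lie brackets span $\mathbf R^k$ at every point with distinct positive coordinates.*

**Proof.** Since $[E_a,E_b]=(b-a)E_{a+b}$, we obtain a nonzero multiple of $E_{l+nj}$ for every $n\ge0$. For $0\le n<k$ these fields have components $y_i^{l+1}(y_i^j)^n$. They are independent by Vandermonde's determinant. □

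Fix $z\in\mathbf R^m$ with distinct positive coordinates. Define analytic maps $\Psi_n:\mathbf R^n\to\mathbf R^m$ by
$$\Psi_n(\epsilon_1,\dots,\epsilon_n)=\gamma_{\epsilon_1}\circ\dots\circ\gamma_{\epsilon_n}(z).\tag{11}$$
All their values have distinct positive coordinates.

**Lemma 11** *For some $n$, the derivative of $\Psi_n$ has rank $m$ on a dense subset of $\mathbf R^n$.*

**Proof.** Define an analytic function $V$ on $\mathbf R$ by $V(\gamma(x))=x\gamma'(x)-\gamma(x)$. Near 0 write $V(y)=\sum_{j\ge1}c_jy^{j+1}$.

*At least two of the $c_j$ are nonzero.* Otherwise $x\gamma'=\gamma+c\,\gamma(x)^{j+1}$ for some $j\ge1$ and some $c$, possibly 0. Then $\chi(x)=\gamma(x)^{-j}+c$ obeys $x\chi'=-j\chi$ for $x>0$, so $\chi=Cx^{-j}$. Letting $x\to\infty$ gives $c=0$, and letting $x\to0$ gives $C=1$. This makes $\gamma$ the identity, a contradiction.

Let $\rho$ be the greatest rank attained by any $\Psi_n$ at any point. Say it is attained by $\Psi_n$ at $\epsilon^0$. Consider
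$$\Psi_{n+1}(\tau,\epsilon)=\gamma_\tau(\Psi_n(\epsilon)).$$
Near $(0,\epsilon^0)$ its derivative in $\epsilon$ alone has rank $\rho$, and by maximality so does its full derivative. By the constant rank theorem, it maps a neighborhood of $(0,\epsilon^0)$ onto a $\rho$-dimensional submanifold $\Sigma$.

The map $(\tau,\epsilon)\mapsto(\tau,\Psi_{n+1}(\tau,\epsilon))$ is then a submersion into $\mathbf R\times\Sigma$. Its image therefore contains $(-\tau_0,\tau_0)\times\Sigma'$, for some $\tau_0>0$ and some nonempty open $\Sigma'\subseteq\Sigma$.

For $\tau\ne0$ and $y=\gamma_\tau(x)$, differentiation gives
$$\frac{\partial}{\partial\tau}\gamma_\tau(x)=\tau^{-2}\,V(\tau y).$$
So for each $y\in\Sigma'$, the vector $V(\tau y)$ is tangent to $\Sigma$ at $y$ for all small $\tau$. Its Taylor coefficients in $\tau$, namely the vectors $c_jE_j(y)$, are then tangent too.

Thus two different fields $E_j,E_l$ are tangent to $\Sigma'$, and hence so are their brackets. Lemma 10 gives $\rho=m$. Some $m\times m$ minor of the derivative of $\Psi_n$ is therefore a nonzero analytic function, and it is nonzero on a dense set. □

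### 5.2 *The lower bound*

Suppose a tame system of dimension $D$ fits all the tables (EQ 2). Let $X$ be the set of all $N$-player tables that it fits. This is a tame image of $\Theta^N$, so $\dim\overline X\le ND$.

Take $z_{ij}=2^i-2^j$ for $N\ge i>j\ge1$. These $m$ numbers are positive and distinct. Take $n$ from lemma 11. For nonnegative integers $k_1,\dots,k_n,k$, consider the nest
$$P=M^{k_1}\circ M_*\circ M^{k_2}\circ M_*\circ\dots\circ M^{k_n}\circ M_*\circ M^k,$$
and put $\epsilon_j=\kappa_*^{-j}\kappa^{-(k_1+\dots+k_j)}$. In the coordinate given by $F$, the format $M$ is multiplication by $\kappa$ and $M_*$ is $\kappa_*\gamma$. Substituting, we find
$$P(F(x))=F\Bigl(\gamma_{\epsilon_1}\circ\dots\circ\gamma_{\epsilon_n}\bigl(\kappa^kx/\epsilon_n\bigr)\Bigr).\tag{12}$$

Give player $i$ the strength $u_i=\epsilon_n\kappa^{-k}2^i$, and let $k\to\infty$ with $k_1,\dots,k_n$ fixed. By (EQ 8), $\kappa^kf(u_i,u_j)/\epsilon_n\to z_{ij}$. By (EQ 12), the tables $P(w(u_i,u_j))$ converge to $F(\Psi_n(\epsilon))$, which therefore lies in $\overline X$.

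As $k_1,\dots,k_n$ vary, $\epsilon$ runs through an abundant subset of $[0,1]^n$. The set
$$\{\epsilon\in[0,1]^n:\ F(\Psi_n(\epsilon))\in\overline X\}$$
is tame, so by observation 8 it contains an open box. At some point of that box, $F\circ\Psi_n$ has rank $m$. Hence $\overline X$ has an interior point, and $ND\ge m$. This gives $D\ge\lceil(N-1)/2\rceil=\lfloor N/2\rfloor$. □

### 5.3 *Storing the table*

Conversely, let $D=\lfloor N/2\rfloor$. Given any table, rate player $i$ by
$$(i+p_{i,i+1},\ p_{i,i+2},\ \dots,\ p_{i,i+D}),$$
with subscripts taken mod $N$. The first coordinate reveals $i$, and the odds for every pair are stored by at least one of its members.

Let wp look them up. It consults the lower-numbered player if both store them, and returns $\frac12$ if the two player numbers agree. For fixed $N$ this function is semialgebraic. The proof of theorem 1 is complete. □

## 6 Consistency without formulas

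### 6.1 *Only ordinal hypotheses survive*

We use two classical theorems about smooth vector fields on an open set $C\subseteq\mathbf R^k$.

*Nagumo's theorem* [Nagu42]: Let $Z$ be relatively closed in $C$. Suppose $\liminf_{t\downarrow0}t^{-1}\mathrm{dist}(y+tv(y),Z)=0$ for all $y\in Z$. Then forward trajectories of $v$ that start in $Z$ stay in $Z$ while they stay in $C$.

*The Chow–Rashevskii theorem* [Chow39]: Suppose $C$ is connected, and some fields together with their repeated brackets span $\mathbf R^k$ everywhere on $C$. Then any two points of $C$ are joined within $C$ by finitely many arcs of trajectories of those fields, run forward or backward.

**Proof of theorem 3.** An ordinal hypothesis is invariant under every format, so only the converse needs proof.

Let $T\in X$. Let $y_1<\dots<y_k$ be the distinct nonzero values of $|F^{-1}(p_{ij})|$; we may assume $k\ge1$. Replacing these values by the coordinates of any point of
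$$C=\{0<y_1<\dots<y_k\},$$
and keeping all signs and zeros, produces another table. Every $\theta(T)$ arises in this way. Let $Z\subseteq C$ be the set of points whose tables lie in $X$. It suffices to show that $Z=C$.

The set $Z$ is nonempty and relatively closed. It is invariant under $g$, under multiplication by $\kappa$, and under their inverses.

Call an analytic function $v$ on $\mathbf R$ *admissible* if the local flow of $(v(y_1),\dots,v(y_k))$ on $C$ preserves $Z$ in both time directions. Admissible functions have three closure properties.

1. They form a vector space. Following $v_1$ and then $v_2$, each for time $t$, traces a curve in $Z$ with velocity $v_1+v_2$ at $t=0$, so Nagumo's theorem applies.
2. If $v$ is admissible, so are $v(g(y))/g'(y)$ and $v(y/\kappa)$, by the invariance of $Z$.
3. An analytic function that is a locally uniform limit of admissible ones is admissible, because trajectories converge and $Z$ is closed.

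Let $\eta(y)=g^{-1}(g(\kappa y)/\kappa)$. The formats do not commute, so $\eta$ is not the identity. Hence $\eta(y)=y+cy^{j+1}+\cdots$ with $c\ne0$ and $j\ge1$. For $y\in Z$, the points
$$\kappa^n\eta^{\pm1}(\kappa^{-n}y)=y\pm\kappa^{-jn}c\,y^{j+1}+o(\kappa^{-jn})\qquad(n\to\infty)$$
lie in $Z$. By Nagumo's theorem, $y^{j+1}$ is admissible.

It follows that
$$v(y)=g(y)^{j+1}/g'(y)-\kappa_*^{\,j}\,y^{j+1}=O(y^{j+2})$$
is admissible. Suppose $v$ vanished identically. Then $g(y)^{-j}-(\kappa_*y)^{-j}$ would be constant for $y>0$. The constant would be 0, as one sees by letting $y\to\infty$, and $g$ would be linear, contrary to lemma 5.

So $v=c'y^{l+1}+\cdots$ with $c'\neq0$ and $l>j$. Since $\kappa^{(l+1)n}v(\kappa^{-n}y)\to c'y^{l+1}$ locally uniformly, $y^{l+1}$ is admissible too.

The flows of $E_j$ and $E_l$ thus preserve $Z$. By lemma 10 and the Chow–Rashevskii theorem, $Z=C$. □

### 6.2 *Consistency forces linearity*

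**Proof of theorem 4.** The equation $\mathrm{wp}(\phi(r),\phi(r_0))=M(\mathrm{wp}(r,r_0))$ and the inverse function theorem show that $\phi$ is $C^1$. Change to the scale
$$t(r)=4\int_{r_0}^r(\partial_1\mathrm{wp})(s,s)\,ds.$$
In this scale $r_0=0$, and $\partial_1\mathrm{wp}=\frac14$ all along the diagonal.

Differentiate the consistency equation in $r$ and set $s=r$. This gives $\phi'=\kappa$, so $\phi(r)=\kappa r$. Put $f=F^{-1}\circ\mathrm{wp}$. The derivation of (EQ 8) did not use tameness, so
$$\mathrm{wp}(r,s)=M^k\bigl(\mathrm{wp}(\kappa^{-k}r,\kappa^{-k}s)\bigr)=F\bigl(\kappa^kf(\kappa^{-k}r,\kappa^{-k}s)\bigr)\longrightarrow F(r-s).$$
Hence $\mathrm{wp}(r,s)=F(r-s)$.

The original system is nondegenerate, and is consistent with $M$ for every $N$. If it is tame, theorem 2 gives $M=L_n$, and so $F=\sigma$. □

**Remark.** If the new scale covers all of $\mathbf R$, then the unchanged rating $r_0$ exists automatically, because $\phi$ is affine with slope $\kappa\ne1$. In general that assumption cannot be dropped. The system $\sigma(r^2/s-s^2/r)$ on $(0,\infty)$ is consistent with $L_n$ through $\phi(r)=nr$. It is not Zermelo's in any scale, since its log-odds fail to add for the ratings $4,2,1$.

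## 7 Conclusions

Whether one formula can serve exactly at every level of a sport is decided by the scoring rules. Under lead-by-$n$ scoring, Zermelo's single number suffices. Under any other format, every nondegenerate tame formula of fixed dimension fails in some league. Under two noncommuting formats, ratings save nothing over the full table of odds.

These are statements about exact fits, independent games and nests of unlimited depth. They do not bound the error of an approximate fit, and oscillations like that of $\omega$ can be extremely small [Cost12]. We have also not closed the factor of two between the bounds in theorem 1(ii).

**Bottom line:** Smith's pairing of the logistic curve with lead-by-$n$ matches is forced. No other format admits a nondegenerate tame formula that is consistent in leagues of all sizes. Among the tame one-number systems covered by theorem 4, no other formula is consistent with any format.
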